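# ITL model checking with sums and endpoint tests: all decidable box–diamond fragments of the interval logic HS

Claude

*Autonomous unpublished manuscript*

*Abstract*—Temporal aggregation, such as a bound on an average speed, is a standard motivation for interval temporal logics, but it lies outside the homogeneity assumption. We study model checking over finite Kripke structures for Halpern and Shoham's logic HS under the state-based semantics. The atoms are homogeneous proposition letters, tests on the endpoints of an interval, and comparisons of sums of integer weights with constants. A fragment is given by any subset of the twelve boxes and twelve diamonds, with negation confined to modality-free formulas. We determine which of these $2^{24}$ fragments are decidable, for every positive number of weight functions. With two or more weight functions there are exactly two maximal decidable fragments, one of which is the coNP-complete universal fragment. With one weight function there are exactly nine. Four of the nine are non-elementary, and become PSPACE-complete when there are no weights.

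*Keywords*—Interval Temporal Logic; Model Checking; Temporal Aggregation; Decidability

## I. INTRODUCTION

Interval temporal logics (ITLs) evaluate formulas over stretches of a computation. The best known one is Halpern and Shoham's HS [9], whose modalities correspond to Allen's relations between intervals [1]. Temporal aggregation is often given as a reason for using ITLs, since a sum or an average belongs to an interval as a whole. Most work on HS model checking, however, assumes *homogeneity*: a letter holds over a path when it holds at each of its states.

Under this assumption, model checking HS is decidable [14] and EXPSPACE-hard [4]. In [15], Molinari, Montanari, and Peron found two kinds of cheaper fragments. The PSPACE-complete fragment $A\overline{A}\,\overline{B}\,\overline{E}$ omits some of Allen's relations. The coNP-complete fragment $\forall A\overline{A}BE$ keeps only universal modalities. Their algorithm for the latter abstracts a path by a *descriptor element*, made of its first state, its set of internal states, and its last state. They closed by proposing to look for further well-behaved fragments, and to relax homogeneity so as to express aggregates such as an average speed.

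Later work showed that $A\overline{A}B\overline{B}$ and $A\overline{A}E\overline{E}$ are in PSPACE [4]. Intervals have also been labelled through their endpoints [11] and through regular expressions [3], [12], but averages are not regular. Bozzelli and Peron studied constraints on differences of interval lengths under a linear-time semantics [5]. Accumulated durations have been treated in Duration Calculus by polarity restrictions and by Presburger arithmetic [8], [10]. Among point-based logics, Boker et al. proved that the logic EF with accumulated sums reduces to Presburger arithmetic, while stronger path operators are undecidable [2]. This is the closest precedent for our results on several sums.

In this paper, we add sums and endpoint tests to HS and locate the decidability border for every choice of boxes and diamonds. With two or more sums, the maximal decidable fragments are the natural completions of the two fragments of [15]. With one sum there are nine, seven of which are not closed under negation. The main new argument shows that descriptor elements, suitably modified, give a compositional semantics as long as intervals are shortened at one end only and with one polarity only. Extensions of intervals may then alternate freely.

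Section II fixes the definitions and Section III states the classification. Sections IV–VI treat the decidable fragments, and Section VII proves that all the others are undecidable.

## II. PRELIMINARIES

### A. Weighted Kripke structures and HS

*Definition 1:* A *Kripke structure with $d$ sums* is a tuple $\mathcal K=(\mathcal{AP},W,\delta,\mu,w_0,f_1,\dots,f_d)$. Here $W$ is a finite set of states, $\delta\subseteq W\times W$, $\mu:W\to2^{\mathcal{AP}}$, $w_0\in W$, and each $f_k:W\to\mathbb Z$ is a weight function. If $d=1$, we write $f$ for $f_1$.

Numbers are written in binary. Our upper bounds do not need $\delta$ to be left-total. In the structures used for lower bounds every state has a successor, and also a predecessor whenever we reverse the edges.

A *path* is a non-empty sequence of states that follows $\delta$. A *track* is a path with at least two states. For a path $\rho$, we write $\mathrm{fst}(\rho)$ and $\mathrm{lst}(\rho)$ for its endpoints, and $f_k(\rho)$ for the sum of $f_k$ over its positions. There are three kinds of *atoms*:

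- $p\in\mathcal{AP}$, true on $\rho$ if $p$ labels all states of $\rho$;
- the endpoint tests $\mathrm{fst}=v$ and $\mathrm{lst}=v$, for $v\in W$;
- $f_k\ge c$, for $c\in\mathbb Z$, true on $\rho$ if $f_k(\rho)\ge c$.

The letter $\beta$ denotes a Boolean combination of atoms, such as $\mathrm{lst}\in V$ or $f=c$. We write $\mathit{avoid}(V)$ for a proposition letter that labels exactly the states outside $V$.

For tracks $\rho,\rho'$, let $\rho\,A\,\rho'$ mean that $\mathrm{lst}(\rho)=\mathrm{fst}(\rho')$. Let $\rho\,B\,\rho'$ (resp., $\rho\,E\,\rho'$) mean that $\rho'$ is a proper prefix (resp., suffix) of $\rho$. The inverse relations are $\overline A,\overline B,\overline E$. The remaining six relations are compositions, read from left to right:
$$L=AA,\quad \overline L=\overline A\,\overline A,\quad D=BE,\quad \overline D=\overline B\,\overline E,\quad O=E\overline B,\quad \overline O=B\overline E .$$
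The *diamond* $\langle X\rangle\psi$ holds on $\rho$ if $\psi$ holds on some $\rho'$ with $\rho\,X\,\rho'$. The *box* $[X]\psi$ holds if $\psi$ holds on all such $\rho'$. This is the strict, state-based semantics of [15]. We write $\mathcal K\models\psi$ if $\psi$ holds on every track starting at $w_0$.

### B. Fragments and decision problems

*Definition 2:* A *fragment* $\mathcal F$ is a subset of the 24 boxes and diamonds. Its formulas are
$$\psi::=\beta\mid\psi\wedge\psi\mid\psi\vee\psi\mid M\psi\qquad(M\in\mathcal F).$$
For structures with $d$ sums and formulas $\psi$ of $\mathcal F$, the problem $\mathrm{MC}_d(\mathcal F)$ asks whether $\mathcal K\models\psi$. The problem $\mathrm{Path}_d(\mathcal F)$ asks, given also states $s,t$, whether some track from $s$ to $t$ satisfies $\psi$.

Implications $\beta\to\psi$ are available in every fragment. The *dual* $\widetilde{\mathcal F}$ exchanges boxes and diamonds. The formula $\widetilde\psi$ of $\widetilde{\mathcal F}$ is $\neg\psi$ with the negation pushed inwards. The *mirror image* of $\mathcal F$ exchanges $A$ with $\overline A$, $L$ with $\overline L$, $B$ with $E$, $\overline B$ with $\overline E$, and $O$ with $\overline O$.

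*Lemma 1:* $\mathrm{MC}_d(\mathcal F)$ and $\mathrm{Path}_d(\widetilde{\mathcal F})$ are equivalent under polynomial-time Turing reductions. So are the problems for a fragment and for its mirror image.

*Proof:* We have $\mathcal K\not\models\psi$ iff, for some $t$, a track from $w_0$ to $t$ satisfies $\widetilde\psi$. Conversely, take $w_0=s$. Some track from $s$ to $t$ satisfies $\varphi$ iff $\mathcal K\not\models(\mathrm{lst}=t\to\widetilde\varphi)$. For mirror images, reverse $\delta$ and exchange $s$ with $t$ and $\mathrm{fst}$ with $\mathrm{lst}$. ∎

We call the modalities for $A$ and $\overline A$ *jumps*.

*Lemma 2:* (i) A formula consisting of a jump applied to $\theta$ is equivalent to $\mathrm{lst}\in V$ or to $\mathrm{fst}\in V$ for some $V$. The set $V$ can be computed from $|W|^2$ instances of the path problem, for $\theta$ if the jump is a diamond and for $\widetilde\theta$ if it is a box.

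(ii) Some track from $s$ to $t$ satisfies $\varphi$ iff some two-state track starting at $s$ satisfies $\varphi'\vee\langle\overline B\rangle\varphi'$, where $\varphi'$ is $\varphi\wedge\mathrm{lst}=t$.

Both claims follow directly from the semantics. The first lets us remove jumps, starting with the innermost ones.

### C. Two decidable theories

The *Parikh vector* of a path counts the occurrences of each state. One can build in polynomial time an existential Presburger formula $\Pi(a,\mathbf x,b)$ stating that some path from $a$ to $b$ has Parikh vector $\mathbf x$ [17]. Presburger arithmetic is decidable, and its existential fragment is in NP [16].

For $d=1$ we use the *level graph* of $\mathcal K$. Its vertices are the triples $(v,S,\ell)$ with $v\in S\subseteq W$ and $\ell\in\mathbb Z$. For each $(v,v')\in\delta$ it has the edges
$$(v,S,\ell)\to(v',\,S\cup\{v'\},\,\ell+f(v')).$$
A *segment* is a finite walk in this graph, possibly a single vertex, that starts at a vertex of the form $(v,\{v\},\ell)$. A segment ending at $(v,S,\ell)$ is *linked* to every segment starting at $(v',\{v'\},\ell+f(v'))$ with $(v,v')\in\delta$.

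A *segmented track* is a sequence of segments, each linked to the next, with at least two positions in total. Its states form a track, on which we evaluate formulas. Conversely, a factorization of a track into paths determines a segmented track once one level is fixed. The truth of an atom depends only on the first and last vertices of the segments.

A vertex is an integer with one of finitely many labels, and a finite set of edges is encoded by a tuple of finite sets of integers. We call a property *definable* if one can effectively express it in the weak monadic second-order theory of $(\mathbb Z,<)$. This theory is decidable, since it is interpretable in that of $(\mathbb N,<)$ [6]. Adding a constant is definable, and so is reachability along a given finite set of edges.

## III. THE GENERAL PICTURE

A *cut* is a modality that discards part of the current track while keeping another part. The *right cuts* are the modalities for $B$ and $\overline O$, and the *left cuts* are those for $E$ and $O$. The two modalities for $D$ are the remaining cuts. We use the following fragments.

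- $\forall\mathrm{HS}$ consists of the twelve boxes.
- The *cut-free* fragment $\mathrm{CF}$ consists of all modalities for $A,\overline A,L,\overline L,\overline B,\overline E,\overline D$.
- $\mathrm{CF}_{\langle B\rangle}=\mathrm{CF}\cup\{\langle B\rangle,\langle\overline O\rangle\}$ and $\mathrm{CF}_{[B]}=\mathrm{CF}\cup\{[B],[\overline O]\}$. Their mirror images are $\mathrm{CF}_{\langle E\rangle}$ and $\mathrm{CF}_{[E]}$.
- $\forall_{\langle B\rangle}$ consists of $\langle B\rangle$ and all boxes except $[E],[\overline E],[O]$. Its mirror image is $\forall_{\langle E\rangle}$.
- $A\overline AL\overline LB\overline B$ and $A\overline AL\overline LE\overline E$ contain both modalities for each listed relation.

*Theorem 1:* Let $d\ge2$. Then $\mathrm{MC}_d(\mathcal F)$ is decidable iff $\mathcal F\subseteq\forall\mathrm{HS}$ or $\mathcal F\subseteq\mathrm{CF}$.

*Theorem 2:* $\mathrm{MC}_1(\mathcal F)$ is decidable iff $\mathcal F$ is contained in one of the nine fragments in the first four rows of Table I.

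Table I. MODEL CHECKING WITH SUMS AND ENDPOINT TESTS.

| Fragments | One sum | Two or more sums |
|---|---|---|
| $\forall\mathrm{HS}$ | coNP-complete | coNP-complete |
| $\forall_{\langle B\rangle}$, $\forall_{\langle E\rangle}$ | decidable | undecidable |
| $\mathrm{CF}_{\langle B\rangle}$, $\mathrm{CF}_{[B]}$, $\mathrm{CF}_{\langle E\rangle}$, $\mathrm{CF}_{[E]}$ | decidable, non-elementary | undecidable |
| $A\overline AL\overline LB\overline B$, $A\overline AL\overline LE\overline E$ | in EXPSPACE | undecidable |
| $\mathrm{CF}$ | decidable | decidable |

The nine fragments are pairwise incomparable under inclusion. The theorems also classify the $2^{12}$ customary fragments, which are closed under negation. Among these, the maximal decidable ones are the three in the last two rows when $d=1$, and $\mathrm{CF}$ alone when $d\ge2$.

*Example 1:* Let each state describe a vehicle for one time unit, and put $f(v)=\mathit{speed}(v)-50$. Then $f\le0$ says that the average speed is at most 50.

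- The $\forall\mathrm{HS}$ formula $[A](\mathrm{fst}\in\mathit{Start}\wedge\mathrm{lst}\in\mathit{Stop}\to f\le0)$ imposes this limit on every later journey.
- The $\mathrm{CF}$ formula $[A]\langle\overline B\rangle(\mathrm{lst}\in\mathit{Stop}\wedge f\le0)$ says that every later stretch can be completed within the limit.
- The $\mathrm{CF}_{\langle B\rangle}$ formula $[\overline E](\mathrm{fst}\in\mathit{Start}\to\langle B\rangle(\mathrm{lst}\in\mathit{Check}\wedge f\le0))$ says that, however the journey began, some checkpoint was passed with the running average within the limit.

## IV. THE FRAGMENTS $\forall\mathrm{HS}$, $\forall_{\langle B\rangle}$, AND $\forall_{\langle E\rangle}$

We solve the path problem for the dual fragments by showing that a witness splits into boundedly many paths. All modalities are expanded into those for $A,B,E$ and their inverses.

Call a formula *tame* if $[B]$ is its only box and, in each subformula $[B]\theta$, every outermost modal subformula of $\theta$ starts with $\langle B\rangle$, $\langle\overline B\rangle$, or $[B]$. These three modalities are monotone along a track. If $\langle B\rangle\eta$ holds on a prefix, it holds on all longer prefixes. If $\langle\overline B\rangle\eta$ or $[B]\eta$ holds on a prefix, it holds on all shorter ones.

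Fix a tame formula $\varphi$ with $n$ occurrences of modalities, and put $N=4n+1$. A *chain* is a sequence $\bar u=(u_1,\dots,u_m)$ of paths whose concatenation is a track. We define *derivations* $\bar u\vdash\theta$ by the following rules.

1. $\bar u\vdash\beta$ if $u_1\cdots u_m$ satisfies $\beta$. Conjunction and disjunction have the usual rules.
2. $\bar u\vdash\langle B\rangle\theta$ if some chain $(u_1,\dots,u_j)$ with $j<m$ derives $\theta$.
3. $\bar u\vdash\langle\overline B\rangle\theta$ if some chain obtained by appending between 1 and $N$ paths derives $\theta$.
4. $\bar u\vdash\langle A\rangle\theta$ if some chain of at most $N$ paths starting at $\mathrm{lst}(u_m)$ derives $\theta$.
5. $\bar u\vdash[B]\theta$ if $|u_1|=|u_m|=1$ and each outermost modal subformula $\chi$ of $\theta$ can be given a set $J_\chi$ so that (a) and (b) hold.
   - (a) Either $J_\chi=\emptyset$, or there is $1<j<m$ with $|u_j|=1$ and $(u_1,\dots,u_j)\vdash\chi$. In the latter case, $J_\chi=\{j,\dots,m-1\}$ if $\chi$ starts with $\langle B\rangle$, and $J_\chi=\{2,\dots,j\}$ otherwise.
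   - (b) For $1<i<m$, let $\beta_i$ be $\theta$ with each $\chi$ replaced by the truth value of "$i\in J_\chi$". Then $u_1\cdots u_{i-1}\alpha$ satisfies $\beta_i$ for every non-empty prefix $\alpha$ of $u_i$, including $u_i$ itself.

The rules for $\langle E\rangle,\langle\overline E\rangle,\langle\overline A\rangle$ mirror rules 2–4.

*Lemma 3:* A track satisfies $\varphi$ iff it is the concatenation of a chain of at most $N$ paths that derives $\varphi$.

*Proof:* (Soundness) Only rule 5 needs an argument. The proper prefixes that are tracks are exactly those ending in some $u_i$ with $1<i<m$. By (a) and monotonicity, $\chi$ holds on such a prefix whenever $i\in J_\chi$. Since $\theta$ is positive in the formulas $\chi$, condition (b) gives $\theta$ on all these prefixes.

(Completeness) Let $\rho$ satisfy a subformula $\theta$. We construct by induction a set $C$ of gaps between adjacent positions of $\rho$ such that splitting $\rho$ at any superset of $C$ gives a chain deriving $\theta$.

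- For $\beta$ and for jumps, take $C=\emptyset$. The track reached by a jump is split at its own set.
- For a conjunction, take the union of the two sets. For a disjunction, take the set of a true disjunct.
- For $\langle B\rangle\eta$, take the set for a prefix satisfying $\eta$, together with the gap after that prefix.
- For $\langle\overline B\rangle\eta$, let $\rho\sigma$ satisfy $\eta$, with set $C'$. Let $C$ consist of the gaps of $C'$ inside $\rho$, and append $\sigma$ split at the gaps of $C'$ inside $\sigma$.
- For $[B]\eta$, include the first and last gaps. For each outermost modal subformula $\chi$ of $\eta$ that holds on some proper prefix, choose the shortest such prefix if $\chi$ starts with $\langle B\rangle$, and the longest otherwise. Include its set for $\chi$ and the two gaps around its last position. The resulting $J_\chi$ describes exactly where $\chi$ holds, so (b) is satisfied.

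The mirror cases are alike. Each modality contributes at most two gaps through its own case, and at most two as an outermost subformula under $[B]$. Hence all these sets have at most $4n$ elements, as rules 3 and 4 and the statement require. ∎

A derivation visits each occurrence of a subformula at most once, so it involves at most $N^2$ paths. Its *shape*, obtained by replacing the paths with names, has polynomial size.

*Theorem 3:* Model checking $\forall\mathrm{HS}$ is coNP-complete, even when $d$ is part of the input.

*Proof:* The dual formula has no boxes, so it is tame and rule 5 is never used. Guess a shape and the endpoints of its paths, and check that the endpoints fit together. The remaining conditions say that each path exists, that each chain has at least two positions, and that the instances of rule 1 hold. The first is expressed by $\Pi$. The others are Boolean combinations of linear inequalities in the Parikh vectors. This is an existential Presburger formula of polynomial size, so the existence of a counterexample is in NP. Hardness already holds without modalities [15, Theorem 2]. ∎

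*Theorem 4:* $\mathrm{MC}_1(\forall_{\langle B\rangle})$ and $\mathrm{MC}_1(\forall_{\langle E\rangle})$ are decidable.

*Proof:* By Lemma 1, it suffices to solve the path problem for the dual of $\forall_{\langle B\rangle}$. All its jumps are diamonds, so by Lemma 2(i) we may assume that the formula has no jumps. After expansion, $\langle E\rangle$ and $\langle\overline E\rangle$ occur only immediately after $\langle B\rangle$ or $\langle\overline B\rangle$. The formula is therefore tame.

Try each of the finitely many shapes, and represent its paths by segments. New paths are attached at only one end of an existing chain. Levels can thus be assigned so that every chain in the derivation is a segmented track.

Quantify existentially over the end vertices of all segments. The links and the instances of rule 1 are definable conditions on these vertices. Condition 5(b) requires every vertex of $u_i$ to lie in a set definable from them. What remains is to require, separately for each segment, a walk between its end vertices inside a definable set. Where the rules demand it, this walk must have no edge, or at least one edge. All these conditions are definable. ∎

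## V. THE FRAGMENT CF AND ITS FOUR EXTENSIONS

Without cuts, a track can be replaced by its endpoints and its Parikh vector. The next proof follows the idea used for EF in [2].

*Theorem 5:* When $d$ is part of the input, model checking $\mathrm{CF}$ is polynomial-time equivalent to Presburger arithmetic. In particular, it is decidable.

*Proof:* We translate $\theta$ into a formula $T_\theta(a,\mathbf x,b)$ on the endpoints and the Parikh vector of a track. Atoms and connectives translate directly. Further,
$$T_{\langle\overline B\rangle\theta}=\exists a',\mathbf y,b'\,\big(\delta(b,a')\wedge\Pi(a',\mathbf y,b')\wedge T_\theta(a,\mathbf x+\mathbf y,b')\big),$$
$$T_{\langle A\rangle\theta}=\exists\mathbf y,b'\,\big(\Pi(b,\mathbf y,b')\wedge{\textstyle\sum_v}\mathbf y_v\ge2\wedge T_\theta(b,\mathbf y,b')\big).$$
The other modalities are mirror images, duals, or compositions of these. Finally, quantify universally over the tracks starting at $w_0$, using $\Pi$.

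Conversely, take a prenex sentence with variables $x_1,\dots,x_n$ over $\mathbb N$. Build a line $w_0\to e_0\to\dots\to e_n$ with a loop on $e_n$. Add detours $e_{i-1}\to h_i\to e_i$ with a loop on each $h_i$. The value of $x_i$ is the number of visits to $h_i$.

Each inequality $\sum_ic_ix_i\ge c$ becomes an atom $f_k\ge c$, where $f_k(h_i)=c_i$ and $f_k$ vanishes elsewhere. Replace $\exists x_i$ by $\langle\overline B\rangle(\mathrm{lst}=e_i\wedge\cdot)$ and $\forall x_i$ by $[\overline B](\mathrm{lst}=e_i\to\cdot)$, obtaining $\xi$. The sentence is true iff $\mathcal K\models(\mathrm{lst}=e_0\to\xi)$. ∎

We now take $d=1$ and add $\langle B\rangle$. Let
$$\mathcal P=\{\langle B\rangle,\langle\overline B\rangle,[\overline B],\langle\overline E\rangle,[\overline E]\}.$$
For a walk $\pi$ in the level graph, let $\pi^-$ be its sequence of vertices without the last position. For $k\ge1$, write $\pi\preceq_k\pi'$ if the two walks have the same first vertex and the same last vertex, and every subsequence of $\pi^-$ of length at most $k$ is a subsequence of $\pi'^-$. This is a variant of Simon's subword preorder [19].

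*Lemma 4:* Let $\theta$ be a formula of $\mathcal P$ with fewer than $k$ nested $\langle B\rangle$. Suppose that the segmented track $(\pi_1,\dots,\pi_m)$ satisfies $\theta$, and that $\pi_i\preceq_k\pi_i'$ for all $i$. Then $(\pi'_1,\dots,\pi'_m)$ is a segmented track that satisfies $\theta$.

*Proof:* Links are preserved, and $\pi_i'^-$ is non-empty whenever $\pi_i^-$ is. So the second sequence is a segmented track. We argue by induction on $\theta$, for all $k$ and $m$.

Atoms have the same values on both sequences, and the connectives are immediate. An extension adds one segment at an end. The same segments can be added to both sequences, and $\preceq_k$ is reflexive. This settles the four extension modalities.

Let $\theta=\langle B\rangle\eta$, so that $k\ge2$. A witnessing prefix has the form $(\pi_1,\dots,\pi_{i-1},\alpha)$, where $\alpha$ is a prefix of $\pi_i$. If $\alpha=\pi_i$, then $i<m$, and we use $(\pi'_1,\dots,\pi'_i)$.

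Otherwise, the last vertex $c$ of $\alpha$ occurs in $\pi_i^-$, and hence in $\pi_i'^-$. Let $\alpha'$ be the prefix of $\pi_i'$ ending at the last occurrence of $c$ in $\pi_i'^-$. If $w$ is a subsequence of $\alpha^-$ of length less than $k$, then $wc$ is a subsequence of $\pi_i^-$, and so of $\pi_i'^-$. Thus $w$ is a subsequence of $\alpha'^-$. Hence $\alpha\preceq_{k-1}\alpha'$, and by induction the proper prefix $(\pi'_1,\dots,\pi'_{i-1},\alpha')$ satisfies $\eta$. ∎

The *descriptor* of a walk is the triple $(c,Y,c')$ formed by its first vertex, its set of edges, and its last vertex. Compared with the descriptor elements of [15], it records edges instead of states. As a result, a walk without repeated vertices is the only walk with its descriptor.

*Lemma 5:* For every descriptor $\Delta$ and every $k$, there is a walk $\pi^*$ with descriptor $\Delta$ such that $\pi\preceq_k\pi^*$ for all walks $\pi$ with descriptor $\Delta$.

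*Proof:* Take one walk with descriptor $\Delta=(c,Y,c')$. It uses every edge of $Y$, and it never returns to a strongly connected component that it has left. The components of the graph it traverses therefore form a line $C_1,\dots,C_r$. Every walk with descriptor $\Delta$ visits them in this order.

Whenever the chosen walk enters a component that contains an edge, insert $k$ copies of a closed walk in $Y$ of positive length through all vertices of that component. Call the result $\pi^*$.

A subsequence of $\pi^-$ of length at most $k$ factors as $w_1\cdots w_r$, with $w_j$ over $C_j$. If $C_j$ contains an edge, then $w_j$ embeds in the $k$ inserted copies, each taken without its closing vertex. Otherwise, $C_j$ is a single vertex that both walks visit once. Then $w_j$ is empty, or it is that vertex and $j<r$. In all cases the embedding avoids the last position of $\pi^*$. ∎

A *list* is the sequence $\bar\Delta=(\Delta_1,\dots,\Delta_m)$ of descriptors of a segmented track. Any choice of walks with these descriptors is again a segmented track, called a *realization* of $\bar\Delta$. Following the procedure Check of [15], we write $\bar\Delta\Vdash\theta$ if *some* realization satisfies $\theta$. Despite its existential form, this relation commutes with conjunction and with the boxes of $\mathcal P$.

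*Lemma 6:* For formulas of $\mathcal P$, the following hold.

1. Whether $\bar\Delta\Vdash\beta$ depends only on the end vertices of the descriptors.
2. The relation $\Vdash$ commutes with $\vee$ and with $\wedge$.
3. $\bar\Delta\Vdash\langle\overline B\rangle\theta$ iff $(\bar\Delta,\Delta')\Vdash\theta$ for some list $(\bar\Delta,\Delta')$. Likewise, $\bar\Delta\Vdash[\overline B]\theta$ iff this holds for all such lists. The same is true for $\overline E$, with lists $(\Delta',\bar\Delta)$.
4. $\bar\Delta\Vdash\langle B\rangle\theta$ iff $(\Delta_1,\dots,\Delta_{i-1},\Delta')\Vdash\theta$ for some list of one of the following two kinds:
   - $i<m$ and $\Delta'=\Delta_i$;
   - $\Delta'=(c,Y',c')$, and there is a descriptor $(c',Y'',c'')$ with $Y''\ne\emptyset$ and $\Delta_i=(c,Y'\cup Y'',c'')$.

*Proof:* Claim 1 and the claims for disjunctions and diamonds follow from the definitions. For the converse direction of claim 4, complete a realization of the shorter list with arbitrary walks for the missing descriptors.

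Let $k$ exceed the nesting depth of $\langle B\rangle$ in the formula. Let $\bar\pi^*$ be the realization of $\bar\Delta$ obtained by applying Lemma 5 to each descriptor. If each of two conjuncts holds on some realization, then both hold on $\bar\pi^*$ by Lemma 4. This proves claim 2.

For $[\overline B]\theta$, the direction from left to right is clear. Suppose conversely that $(\bar\Delta,\Delta')\Vdash\theta$ for all such lists, and let $\sigma$ be any segment that can be appended to $\bar\pi^*$. Erase cycles from $\sigma$ until a walk $\sigma_0$ without repeated vertices remains. Then $\sigma_0\preceq_k\sigma$.

Since $\sigma_0$ is the only walk with its descriptor, the hypothesis gives a realization $\bar\pi$ of $\bar\Delta$ such that $(\bar\pi,\sigma_0)$ satisfies $\theta$. By Lemma 4, $(\bar\pi^*,\sigma)$ satisfies $\theta$. As $\sigma$ was arbitrary, $\bar\pi^*$ satisfies $[\overline B]\theta$. The argument for $[\overline E]$ is the same, with $\sigma$ added on the left. ∎

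*Theorem 6:* For each of $\mathrm{CF}_{\langle B\rangle}$, $\mathrm{CF}_{[B]}$, $\mathrm{CF}_{\langle E\rangle}$, and $\mathrm{CF}_{[E]}$, the problem $\mathrm{MC}_1$ is decidable and non-elementary, and $\mathrm{MC}_0$ is PSPACE-complete.

*Proof:* (Decidability) By Lemmas 1 and 2, it suffices to evaluate formulas of $\mathcal P$ and $\widetilde{\mathcal P}$ on two-state tracks. By complementation, $\mathcal P$ is enough. Split the track into two one-vertex segments. The resulting list has a single realization, so $\Vdash$ agrees with truth on it.

We check that being a descriptor is definable. A triple $(c,\emptyset,c')$ is a descriptor iff $c=c'$. For finite $Y\ne\emptyset$, the triple $(c,Y,c')$ is a descriptor iff the following hold, where walks use edges of $Y$ and may be empty:

- $c$ reaches the source of every edge;
- the target of every edge reaches $c'$;
- for any two distinct edges, the target of one reaches the source of the other.

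These conditions are clearly necessary. They are sufficient because the last one totally preorders $Y$, so the edges can be listed in order and joined by walks.

It follows that being a list is definable. Lemma 6 then defines $\bar\Delta\Vdash\theta$, for each length of $\bar\Delta$, by recursion on $\theta$.

(No sums) If $d=0$, drop the levels. The component $S$ takes at most $|W|$ values along a walk, so a descriptor has at most $|W|^3$ edges. Lemma 6 is then an alternating polynomial-time algorithm, and Lemmas 1 and 2 call it polynomially often. PSPACE-hardness holds already for $A\overline B$ [15, Theorem 3].

(Lower bound) Satisfiability of first-order sentences over words $w\in\{a,b\}^+$ with order is non-elementary [20]. Let the variables range over $\mathbb Z$, and relativize them to positions using the constants $x_0=0$ and $x_1=|w|$. A sentence then takes the form $Q_2x_2\cdots Q_nx_n\,\gamma$. Here $\gamma$ is a positive Boolean combination of formulas $x_i<x_j$, $x_i\le x_j$, $a(x_i)$, and $b(x_i)$.

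Consider the structure
$$\{g^+,g^-\}\to s\to e_0\to\{a,b\}\to e_1\to\{h_2^+,h_2^-\}\to e_2\to\cdots\to\{h_n^+,h_n^-\}\to e_n\to\{y\}.$$
Each set in braces is a clique with loops, and an arrow joins all states on its two sides. The states $a,b,g^+,h_i^+$ have weight 1, the states $g^-,h_i^-$ have weight $-1$, and the others have weight 0. A track from $s$ to $y$ encodes a word. It gives $x_i$ the value of the sum of its prefix ending at $e_i$.

A left extension can shift all these sums by any integer. So $x_i<x_j$ is expressed by
$$\langle\overline E\rangle\big(\langle B\rangle(\mathrm{lst}=e_i\wedge f=0)\wedge\langle B\rangle(\mathrm{lst}=e_j\wedge f>0)\big).$$
For $x_i\le x_j$, replace $f>0$ by $f\ge0$. For $a(x_i)$, use the second conjunct $\langle B\rangle(\mathrm{lst}=a\wedge f=0)$, and similarly for $b(x_i)$.

Let $\gamma'$ be the resulting translation of $\gamma$. Start from $\langle\overline B\rangle(\mathrm{lst}=y\wedge\gamma')$ and translate the quantifiers as in Theorem 5. Enclose the result in $\langle\overline B\rangle(\mathrm{lst}=e_1\wedge\cdot)$. This formula of $\mathcal P$ holds on $se_0$ iff the sentence is satisfiable. Since $se_0$ is the only track from $s$ to $e_0$, the path problem is non-elementary for both $\mathcal P$ and $\widetilde{\mathcal P}$. Lemma 1 gives the claim for all four fragments. ∎

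The case $d=0$ yields four PSPACE extensions of $A\overline A\,\overline B\,\overline E$ in the homogeneous setting of [15]. The upper bound that follows for them from [3] is exponential time with polynomially many alternations.

## VI. THE FRAGMENTS $A\overline AL\overline LB\overline B$ AND $A\overline AL\overline LE\overline E$

In these fragments one end of the track stays fixed between jumps, so a single sum behaves like a counter. We use Serre's theorem that model checking the modal $\mu$-calculus over one-counter processes, with unit updates and zero tests, is in PSPACE [18].

*Theorem 7:* $\mathrm{MC}_1$ is in EXPSPACE for both fragments.

*Proof:* By Lemmas 1 and 2, it suffices to evaluate on a two-state track a formula $\varphi$ built with $\neg$, $\wedge$, $\langle B\rangle$, and $\langle\overline B\rangle$.

Consider the graph with vertices $(a,S,b,\Theta,\ell)$, where $a,b\in W$, $S\subseteq W$, $\ell\in\mathbb Z$, and $\Theta$ is a set of subformulas $\langle B\rangle\eta$ of $\varphi$. This vertex has an edge to $(a,S\cup\{v\},v,\Theta',\ell+f(v))$ for every successor $v$ of $b$ and every $\Theta'$. Call it *$\chi$-faithful* to a track $\rho$ if two conditions hold:

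- $a,S,b,\ell$ are the first state, set of states, last state, and sum of $\rho$;
- a subformula $\langle B\rangle\eta$ of $\chi$ belongs to $\Theta$ iff it holds on $\rho$.

We translate each subformula $\chi$ into a closed $\mu$-calculus formula $\chi^*$. Atoms are read off the vertex, and connectives are kept. The formula $(\langle B\rangle\eta)^*$ says that $\langle B\rangle\eta\in\Theta$. Finally,
$$(\langle\overline B\rangle\chi)^*=\mu Z.\bigvee_{\Theta'}\Big(\mathit{ok}_{\chi,\Theta'}\wedge\Diamond\big(\Theta=\Theta'\wedge(\chi^*\vee Z)\big)\Big).$$
Here $\mathit{ok}_{\chi,\Theta'}$ says that each subformula $\langle B\rangle\eta$ of $\chi$ belongs to $\Theta'$ iff it belongs to $\Theta$ or $\eta^*$ holds.

By induction, $\chi^*$ holds at a vertex that is $\chi$-faithful to $\rho$ iff $\rho$ satisfies $\chi$. Indeed, $\rho v$ satisfies $\langle B\rangle\eta$ iff $\rho$ satisfies $\langle B\rangle\eta$ or $\eta$. So $\mathit{ok}_{\chi,\Theta'}$ admits exactly the steps to vertices that are $\chi$-faithful to the extensions $\rho v$. The fixpoint therefore ranges over the right extensions of $\rho$. For a two-state track, $\Theta=\emptyset$ is faithful.

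The formula $\varphi^*$ has size $2^{O(|\varphi|^2)}$. Let $M$ be one more than the largest absolute value of a weight or threshold. Keep $a,S,b,\Theta$, the sign of $\ell$, and $|\ell|\bmod M$ in the control state, and keep $\lfloor|\ell|/M\rfloor$ in a counter. This gives a one-counter process of exponential size with unit updates. Atoms depend only on the control state and on whether the counter is zero. Serre's theorem gives the bound. ∎

## VII. UNDECIDABILITY OF THE REMAINING FRAGMENTS

A *two-counter machine* has transitions $\tau=(q,k,u,q')$ with $k\in\{1,2\}$ and $u\in\{1,-1,0\}$. Such a transition adds $u$ to counter $k$. The new value must be non-negative, and it must be zero if $u=0$. It is undecidable whether the machine *halts*, that is, reaches a state $q_h$ from $q_0$ with both counters initially zero [13].

All our reductions use the same graph $G$. Write $q^\pm$ for a clique with loops on two states $q^+,q^-$, and likewise $g^\pm$. The other edges are
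$$r_0\to r_0\to r_1\to s,\qquad r_1\to g^\pm\to s,\qquad s\to o_1\to o_2\to q_0^\pm,$$
$$q^\pm\to\mathit{pre}_\tau\to\mathit{in}_\tau\to\mathit{mid}_\tau\to\mathit{out}_\tau\to q'^\pm\qquad\text{for each }\tau=(q,k,u,q'),$$
$$q_h^\pm\to t_0\to t\to t_1\to t_1 .$$
A track from $s$ to $t$ spells out a sequence of transitions from $q_0$ to $q_h$, which need not respect the counters.

The following sets of modalities are called *cores*:

- (C1) $\{[D]\}$;
- (C2) $\{P,Q\}$, where $P\in\{[B],[\overline O]\}$ and $Q$ is any left cut;
- (C3) $\{[\overline O],Q\}$ and $\{[B],Q,R\}$, where $Q\in\{\langle B\rangle,\langle\overline O\rangle,\langle D\rangle\}$ and $R\in\{[\overline E],\langle\overline E\rangle,[\overline D]\}$;
- (C4) only when $d\ge2$, the sets $\{[B]\}$ and $\{[\overline O]\}$.

*Lemma 7:* Given a machine and a core, one can compute weights on $G$ and a formula $\varphi$ of the core such that the machine halts iff some track from $s$ to $t$ satisfies $\varphi$. One sum suffices for (C1)–(C3), and two suffice for (C4).

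*Proof:* For $\tau=(q,k,u,q')$, let $\gamma_\tau(f)$ be $f=0$ if $u=0$, and $f\ge0$ otherwise. Below, $k$ and $u$ denote the counter and the update of $\tau$.

(C4) Put $f_k(\mathit{in}_\tau)=u$, and let all other weights be 0. The sums of a prefix are then the counter values, and left extensions do not change them. For $P\in\{[B],[\overline O]\}$, take
$$P\bigwedge_\tau\big(\mathrm{lst}=\mathit{in}_\tau\to\gamma_\tau(f_k)\big).$$

In the other cases, $q^+$ and $g^+$ have weight 1, $q^-$ and $g^-$ have weight $-1$, and all other states have weight 0. The *level* of a position in a track from $s$ is the sum of the prefix ending there. The levels of the successive states $\mathit{in}_\tau$ can be chosen arbitrarily.

(C1) We force the level at $\mathit{in}_\tau$ to be the new value of counter $k$. Let $\mathit{Mid}_k$ contain the states $\mathit{mid}_{\tau'}$ of the transitions $\tau'$ on counter $k$. Let $\mathit{Out}_k$ contain their states $\mathit{out}_{\tau'}$, together with $o_k$. Put
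$$\mathit{seg}_\tau=\big(\mathrm{fst}\in\mathit{Out}_k\wedge\mathrm{lst}=\mathit{in}_\tau\wedge\mathit{avoid}(\mathit{Mid}_k)\big).$$
Exactly one subtrack ending at a given occurrence of $\mathit{in}_\tau$ satisfies $\mathit{seg}_\tau$, namely the one starting at the latest earlier state of $\mathit{Out}_k$. Its sum is the change of level since the previous transition on counter $k$, or since the start if there is none. Hence we can take
$$[D]\bigwedge_\tau\Big(\big(\mathrm{fst}=o_1\wedge\mathrm{lst}=\mathit{in}_\tau\to\gamma_\tau(f)\big)\wedge\big(\mathit{seg}_\tau\to f=u\big)\Big).$$

(C2) We impose the same conditions. Let $\chi_\tau$ be $Q(\mathit{seg}_\tau\to f=u)$ if $Q$ is a box, and $Q(\mathit{seg}_\tau\wedge f=u)$ if it is a diamond. Let $v_\tau=\mathit{in}_\tau$ if $Q$ is a modality for $E$, and $v_\tau=\mathit{pre}_\tau$ if it is one for $O$.

From a prefix ending at $v_\tau$, the modality $Q$ reaches exactly one track that satisfies $\mathit{seg}_\tau$, namely the subtrack described above. For $O$, this is because the extension must begin with $\mathit{in}_\tau$ and cannot continue without entering $\mathit{Mid}_k$. Take
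$$P\Big(\mathit{avoid}(\{g^+,g^-\})\to\bigwedge_\tau\big((\mathrm{lst}=\mathit{in}_\tau\to\gamma_\tau(f))\wedge(\mathrm{lst}=v_\tau\to\chi_\tau)\big)\Big).$$
When $P=[\overline O]$, the premise admits only left extensions by $r_0$ and $r_1$, which do not affect the tests.

(C3) We use levels as serial numbers of increments and decrements. This idea is familiar from logics with a freeze quantifier over one-counter automata [7]. Let $\mathit{frozen}$ be $\mathrm{fst}=r_0\wedge f=0$. A prefix ending at level $x$ always has a left extension that satisfies $\mathit{frozen}$. In any such extension, the prefix ending at a position of level $x'$ has sum $x'-x$.

Let $P=[\overline O]$ for the first kind of core, and $P=[B]$ for the second. For a set $V$ of states between $s$ and $t$ and a condition $\kappa$ on $f$, put
$$\mathit{some}(V,\kappa)=Q(\mathrm{fst}\in\{r_0,r_1\}\wedge\mathrm{lst}\in V\wedge\kappa),\qquad\mathit{none}(V,\kappa)=P(\mathrm{lst}\in V\to\neg\kappa).$$
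On a track starting at $r_0$, these formulas say that some (resp., no) proper prefix ends in $V$ and satisfies $\kappa$. This is so for all choices of $P$ and $Q$, because they can only add or remove initial copies of $r_0$ here.

For $u=\pm1$, let $V_{k,u}$ contain $o_1$ and the states $\mathit{in}_\tau$ of the transitions that add $u$ to counter $k$. Let $\mathit{next}(V)$ be $\mathit{some}(V,f=-1)\wedge\mathit{none}(V,f\ge0)$. Define $\theta=\bigwedge_\tau(\mathrm{lst}=\mathit{in}_\tau\to\theta_\tau)$, where
$$\theta_\tau=\begin{cases}\mathit{next}(V_{k,1})&\text{if }u=1,\\ \mathit{next}(V_{k,-1})\wedge\mathit{some}(V_{k,1},f\ge0)&\text{if }u=-1,\\ \mathit{none}(V_{k,1},f\ge1)\wedge\mathit{some}(V_{k,-1},f\ge0)&\text{if }u=0.\end{cases}$$
The truth of $\theta$ is the same on all frozen extensions of a given prefix.

Suppose that $\theta$ holds on the frozen extensions of all proper prefixes. Since $o_1$ has level 0, the formulas $\mathit{next}$ force the $j$-th increment and the $j$-th decrement of each counter to have level $j$. The $j$-th decrement is then preceded by at least $j$ increments. At a zero test of level $x$, there have been at most $x$ increments and at least $x$ decrements, so the counter is zero. Thus the track spells out a run.

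Conversely, given a run, assign these serial numbers as levels, and give each zero test the current number of increments of its counter. Then $\theta$ holds on all frozen extensions.

Each of the following formulas expresses this condition, and one of them lies in the given core:
$$[\overline O](\mathit{frozen}\to\theta),\qquad[B][\overline E](\mathit{frozen}\to\theta),$$
$$[B]\langle\overline E\rangle(\mathit{frozen}\wedge\theta),\qquad[\overline D][B](\mathit{frozen}\to\theta).$$
In the last formula, the additional prefixes do not end at a state $\mathit{in}_\tau$, so they satisfy $\theta$ vacuously. ∎

Call a fragment *hard* if it contains a core or the mirror image of a core.

*Lemma 8:* Let $d\ge1$. The problem $\mathrm{Path}_d(\mathcal G)$ is undecidable if $\mathcal G$ is hard. It is also undecidable if $\mathcal G$ contains a box of $\mathrm{CF}$ and $\widetilde{\mathcal G}$ is hard.

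*Proof:* By Lemma 1, we need not consider mirror images. The first claim is then Lemma 7.

For the second, let $[X]\in\mathcal G\cap\mathrm{CF}$, and take $\varphi$ from Lemma 7 for a core in $\widetilde{\mathcal G}$. Choose two states $a,b$ as follows.

| $X$ | $A$ | $L$ | $\overline A$ | $\overline L$ | $\overline B$ | $\overline E$ | $\overline D$ |
|---|---|---|---|---|---|---|---|
| $a,b$ | $r_1,s$ | $r_0,r_0$ | $t,t_1$ | $t_1,t_1$ | $s,o_1$ | $t_0,t$ | $o_1,o_2$ |

There is a track from $a$ to $b$, and every such track is $X$-related to every track from $s$ to $t$. Hence the formula $[X](\mathrm{fst}=s\wedge\mathrm{lst}=t\to\widetilde\varphi)$ of $\mathcal G$ holds on some track from $a$ to $b$ iff the machine does not halt. ∎

*Proof of Theorem 1:* Sufficiency follows from Theorems 3 and 5. If $\mathcal F$ lies in neither fragment, then $\mathcal G=\widetilde{\mathcal F}$ contains a box and a cut. If some cut of $\mathcal G$ is a box, then $\mathcal G$ is hard by (C1) or (C4). Otherwise, $\mathcal G$ contains a box of $\mathrm{CF}$, and $\widetilde{\mathcal G}$ is hard for the same reason. Apply Lemmas 8 and 1. ∎

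*Proof of Theorem 2:* Sufficiency follows from Theorems 3, 4, 6, and 7. Suppose that $\mathrm{MC}_1(\mathcal F)$ is decidable, and let $\mathcal G=\widetilde{\mathcal F}$. By Lemmas 1 and 8, $\mathcal G$ is not hard, so $[D]\notin\mathcal G$. Moreover, if $\mathcal G$ contains a box of $\mathrm{CF}$, then $\mathcal F$ is not hard either.

*Case 1: no cut of $\mathcal G$ is a box.* If $\mathcal G$ has no box at all, then $\mathcal F\subseteq\forall\mathrm{HS}$. Otherwise, $\mathcal F$ is not hard, and all its cuts are boxes. By (C1) and (C2), these are all right cuts or all left cuts. Thus $\mathcal F\subseteq\mathrm{CF}_{[B]}$ or $\mathcal F\subseteq\mathrm{CF}_{[E]}$.

*Case 2: some cut of $\mathcal G$ is a box.* Up to mirror images, $\mathcal G$ contains $[B]$ or $[\overline O]$. By (C2), it has no left cut. If it contains none of $\langle B\rangle,\langle\overline O\rangle,\langle D\rangle$, then $\mathcal F\subseteq\mathrm{CF}_{\langle B\rangle}$.

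Assume that it contains one of them. By (C3), $[\overline O]\notin\mathcal G$, so $[B]\in\mathcal G$. By (C3) again, $\mathcal G$ contains none of $[\overline E],\langle\overline E\rangle,[\overline D]$. If $[B]$ is its only box, then $\mathcal F\subseteq\forall_{\langle B\rangle}$.

Otherwise, $\mathcal G$ contains a box of $\mathrm{CF}$, so $\mathcal F$ is not hard. Since $\langle B\rangle\in\mathcal F$, cores (C1) and (C3) exclude $[D]$ and $[\overline O]$ from $\mathcal F$. Our assumption then gives $\langle B\rangle\in\mathcal G$, that is, $[B]\in\mathcal F$. Now (C3) also excludes $[\overline D]$ from $\mathcal F$. No modality for $E,\overline E,O,\overline O,D,\overline D$ remains, and so $\mathcal F\subseteq A\overline AL\overline LB\overline B$. ∎

## VIII. CONCLUSIONS

We determined the decidable box–diamond fragments of HS with sums and endpoint tests, for every positive number of sums. The universal fragment accommodates all of Allen's relations and arbitrarily many sums within coNP. A single sum, which is enough to compare an average with a given limit, leaves eight further maximal decidable fragments. Four of them also give PSPACE-complete fragments under homogeneity.

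Two questions remain open. We have not determined the exact complexity of $\forall_{\langle B\rangle}$ and $A\overline AL\overline LB\overline B$ with one sum. Moreover, our undecidability proofs use endpoint tests, and the border may move for some fragments if these tests are removed.
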